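# Plug-In Learning Is Rate-Optimal for Robust Average-Reward Reinforcement Learning under Every Convex Uncertainty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) estimates worst-case expectations from nominal samples, and the plug-in estimate is biased. Many estimators have been designed to remove this bias, while sample complexities have been derived one uncertainty set at a time. We prove a single optimality theorem for all $(s,a)$-rectangular sets that are jointly convex in the nominal and perturbed distributions, including $f$-divergence, optimal transport and norm balls. Suppose that some learner, at every accuracy $\varepsilon$, solves the instances of constant bias span with $\Gamma SA\varepsilon^{-\nu}$ samples, where $\nu\ge2$. Then Halpern iteration with uncorrected plug-in estimates solves every instance of span $\mathcal H$ with $\tilde{\mathcal O}(\Gamma SA(\mathcal H/\varepsilon)^{\nu})$ samples. Both the exponent $\nu$ and the factor $\Gamma$, which carries the dependence on dimension and radius, are preserved.

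The key step is an inverse theorem for arbitrary convex functionals of a distribution, with no smoothness or Lipschitz condition. If some estimator has worst-case error $\kappa(n\log n)^{-\alpha}$ with $\alpha<1/2$, then the plug-in has error $\mathcal O(\kappa n^{-\alpha})$. This logarithm is sharp, and the case $\alpha=1/2$ holds up to further logarithms. The proof turns the weights of $K$-order multi-level Monte-Carlo into a lower bound against all estimators.

## 1 Introduction

A policy trained in a simulator is often deployed under different dynamics. Robust Markov decision processes (MDPs) account for this by optimizing the worst case over an uncertainty set around the nominal kernel (Iyengar, 2005; Nilim & El Ghaoui, 2005). For systems that operate indefinitely, the natural objective is the worst-case average reward.

The statistical difficulty is that a worst-case expectation is nonlinear in the nominal distribution, so substituting the empirical distribution introduces bias. Multi-level Monte-Carlo (MLMC) estimators were brought into robust RL to remove it (Liu et al., 2022; Wang et al., 2023; 2024). Roch, Atia and Wang (2026) went further. Their Robust Halpern Iteration (RHI) accepts a black-box estimator, and their $K$-order MLMC is designed to cancel the first $K$ terms of the bias. They report an $\varepsilon^{-2-o(1)}$ sample complexity for KL and $\chi^2$ sets, compared with $\varepsilon^{-3}$ when the plug-in serves as their oracle.

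This raises a general question. *For which uncertainty sets can bias reduction, or any other technique, improve the learning rate?* We show that for convex uncertainty models it never improves a worst-case polynomial rate by more than logarithms, provided that samples may be reused. There are three contributions.

**An optimality theorem for all convex uncertainty sets.** We bound the error of a plug-in form of RHI by the minimax errors of all learners, including adaptive ones (Theorem 5.6). Consequently, the best bound of the form $\Gamma SA\varepsilon^{-\nu}$ is determined by the plug-in error of one worst-case expectation (Corollary 5.7).

**A sharp limit on bias reduction.** For every convex functional and every polynomial rate slower than $n^{-1/2}$, no estimator gains more than the enlargement of $n$ samples to $n\log n$ (Theorem 5.1). The constants do not depend on the functional or on the alphabet size. The theorem also applies to the optimal values of stochastic programs.

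**$K$-order MLMC as a lower bound.** We apply extrapolation weights to the empirical distributions themselves. This gives two nearly indistinguishable priors, which convexity compares with the plug-in bias from opposite sides. The resulting theorem fails if convexity is replaced by Lipschitz continuity (Proposition 5.4).

## 2 Preliminaries and Problem Formulation

Throughout, $C$ denotes an absolute constant whose value may change. We write $\mathsf{sp}(h)=\max h-\min h$ and
$$\psi(m)=m\log(em).$$

**Uncertainty models.** Let $\mathcal X$ be a finite set. An uncertainty model $U$ assigns a nonempty compact set $U(p)\subseteq\Delta(\mathcal X)$ to each $p\in\Delta(\mathcal X)$. Its support function is
$$\sigma(p,h)=\min_{q\in U(p)}\langle q,h\rangle .$$
The model is **convex** if $\{(p,q):q\in U(p)\}$ is convex. In that case, mixing minimizers shows that $\sigma(\cdot,h)$ is convex.

Every ball $\{q:D(q\|p)\le\rho\}$ with $D$ jointly convex and lower semicontinuous is a convex model. This covers $f$-divergences, transport costs, norms and integral probability metrics. Contamination sets, likelihood-ratio bounds and intersections of these sets are also convex models.

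**Robust average-reward MDPs.** A $U$-MDP has a state space $\mathcal S\supseteq\mathcal X$ of size $S$, an action space $\mathcal A$ of size $A$, and known rewards $r(s,a)\in[0,1]$. Each state-action pair has one of two known types.

- An *uncertain* pair has an unknown nominal law $p_{s,a}\in\Delta(\mathcal X)$, and $\mathcal P^a_s=U(p_{s,a})$.
- An *exact* pair has a known transition law, which is the only element of $\mathcal P^a_s$.

The usual setting has $\mathcal X=\mathcal S$ and only uncertain pairs. Put $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$ and $\sigma_{s,a}(V)=\min_{q\in\mathcal P_s^a}\langle q,V\rangle$. The robust average reward of a stationary policy $\pi$ is
$$g^\pi(s)=\inf_{\mathsf P\in\mathcal P}\liminf_{T\to\infty}\frac1T\,\mathbb E_{\pi,\mathsf P}\Big[\sum_{t<T}r(s_t,a_t)\,\Big|\,s_0=s\Big].$$
A policy is $\varepsilon$-optimal if it is within $\varepsilon$ of $\sup_\pi g^\pi(s)$ at every state.

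**Estimation errors.** Let $\hat p_n$ be the empirical distribution of i.i.d. samples $X_1,\dots,X_n\sim p$. For $F:\Delta(\mathcal X)\to\mathbb R$, the plug-in error and the minimax error are
$$\mathsf E_n(F)=\sup_p\mathbb E|F(\hat p_n)-F(p)|,\qquad 
\mathsf R_n(F)=\inf_T\sup_p\mathbb E|T(X_1,\dots,X_n)-F(p)|.$$
For a model, let $\mathsf E_n(U)=\sup_{h\in[0,1]^{\mathcal X}}\mathsf E_n(\sigma(\cdot,h))$. This number depends only on $U$ and $n$.

**Problem formulation.** A generative model returns independent samples from any requested $p_{s,a}$. Our benchmark consists of the $U$-MDPs with $S\ge2|\mathcal X|$ states and $A\ge2$ actions that satisfy Assumption 3.1 with $\mathcal H=2$.

Let $\mathsf L_m$ be the infimum of all $\varepsilon$ for which some learner returns an $\varepsilon$-optimal stationary policy with probability at least $0.95$ on every benchmark instance, using at most $mSA$ samples in total. The learner may allocate samples adaptively and use unlimited memory and computation.

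## 3 Robust Bellman Equations

Let $\mathcal TV(s)=\max_a\{r(s,a)+\sigma_{s,a}(V)\}$. We make one structural assumption.

**Assumption 3.1.** There are $g^*\in\mathbb R$ and $h^*\in\mathbb R^{\mathcal S}$ with $\mathcal Th^*=h^*+g^*$ and $\mathsf{sp}(h^*)\le\mathcal H$, where $\mathcal H\ge1$.

This holds under the irreducibility condition of Roch et al. (2026) and under the weak communication conditions of Lu et al. (2026). The following verification lemma is standard.

**Lemma 3.2.** *Under Assumption 3.1, $\sup_\pi g^\pi(s)=g^*$ for all $s$. If a deterministic policy $\pi$ and a vector $V$ satisfy $r(s,\pi(s))+\sigma_{s,\pi(s)}(V)\ge V(s)+c$ for all $s$, then $g^\pi\ge c$.*

## 4 Plug-In Robust Halpern Iteration

### 4.1 Challenges and Hardness

**Dependence between iterates and data.** Drawing fresh samples at each iteration multiplies the cost by the number of iterations. Reusing them makes the iterates depend on the data. Plug-in operators are monotone and commute with constant shifts, which lets us control this dependence by the leave-one-state-out method of Agarwal et al. (2020).

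**No common hard instance.** Lower bounds usually start from an explicit formula for the support function. A general convex model offers no such formula. Its support function need not even be Lipschitz in $p$, as $\chi^2$ balls show. Section 5 builds hard instances using convexity alone.

### 4.2 RHI with Plug-In Estimation

We use the iteration of Halpern (1967) with a constant anchoring weight, which is equivalent to discounting. The median below serves only to raise the confidence level.

> **Algorithm 1: Plug-In RHI**
>
> **Input:** batch size $n$, error level $\eta\in(0,1]$, confidence $\delta\in(0,1)$.
>
> 1. Let $J$ be the least odd integer with $J\ge8\log(3SA/(\delta\eta^2))$.
> 2. At each uncertain pair, draw $J$ batches of $n$ samples, with empirical laws $\hat p^{\,j}_{s,a}$.
> 3. Set $\hat\sigma_{s,a}(V)=\operatorname{median}_j\sigma(\hat p^{\,j}_{s,a},V|_{\mathcal X})$. At exact pairs, set $\hat\sigma_{s,a}=\sigma_{s,a}$.
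> 4. Set $\hat{\mathcal T}V(s)=\max_a\{r(s,a)+\hat\sigma_{s,a}(V)\}$ and $V_0=0$.
> 5. Perform $\lceil4\eta^{-1}\log(1/\eta)\rceil$ updates $V_{k+1}=\frac{\eta}{1+\eta}V_0+\frac1{1+\eta}\hat{\mathcal T}V_k$.
> 6. For the last iterate $V$, output $\pi(s)\in\arg\max_a\{r(s,a)+\hat\sigma_{s,a}(V)\}$.

**Theorem 4.1.** *Consider any $U$-MDP satisfying Assumption 3.1, and let $\eta\ge\mathsf E_n(U)$. Algorithm 1 uses at most $SAJn$ samples. With probability at least $1-\delta$, its output is $60\mathcal H\eta$-optimal.*

The algorithm does not use $\mathcal H$. The proof is in Appendix A.

## 5 Limits of Bias Reduction: $K$-Order MLMC as a Lower Bound

### 5.1 An Inverse Theorem for Convex Functionals

Clearly $\mathsf R_n\le\mathsf E_n$. Our main technical result is a converse.

**Theorem 5.1.** *For every finite $\mathcal X$, every convex $F:\Delta(\mathcal X)\to\mathbb R$, every $\alpha\in(0,1/2)$ and every $n\ge1$,*
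$$\mathsf E_n(F)\le\frac{C}{(1-2\alpha)^2}\max_{m\ge1:\ \psi(m)\le n}\Big(\frac{\psi(m)}n\Big)^{\alpha}\mathsf R_m(F).$$

**Corollary 5.2.** *Let $F$ be convex.*

*(1) For every $n$,*
$$\mathsf E_n(F)\le C\log^{5/2}(en)\max_{m\le n}\sqrt{m/n}\;\mathsf R_m(F).$$

*(2) Suppose $\mathsf E_m(F)\le c(n/m)^\alpha\mathsf E_n(F)$ for all $m\le n$, where $0\le\alpha<1/2$. Then $\mathsf R_m(F)\ge\mathsf E_n(F)/c'$ for some $m\ge n/(c'\log^{c'}(en))$, where $c'$ depends only on $c$ and $\alpha$.*

The proofs are in Appendix B, and the idea is as follows. $K$-order MLMC forms $\sum_\ell w_\ell F(\hat p_{N_\ell})$, with weights that annihilate powers of $1/N_\ell$. We split such weights by sign and use each group to mix empirical distributions. The simplest case gives
$$\hat p_N\qquad\text{and}\qquad\tfrac12p+\tfrac12\hat p_{N/4},$$
which have the same mean and covariance. After $\mathcal O(\log N)$ light components are added, the two random distributions cannot be distinguished from about $N/\log N$ samples.

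Let $b(N)$ be the plug-in bias at $p$. By convexity, the mean of $F-F(p)$ is at least $b(N)$ under the first prior. Under the second it is at most $\frac12b(N/4)$ plus a small remainder. An accurate estimator forces these means to be close, so that, informally,
$$b(N)\le\tfrac12b(N/4)+\text{remainder}+\mathcal O(\mathsf R_{N/\log N}).$$
This recursion contracts for every polynomial rate slower than $N^{-1/2}$.

**Remark 5.3.** The optimal value $\inf_\theta\mathbb E_p\ell(\theta,X)$ of a stochastic program is concave in $p$, whatever the decision set and the loss. When this value is finite, Theorem 5.1 shows that sample average approximation estimates it at the optimal worst-case polynomial rate. Bayes risks, entropies and convex distances to a fixed law are covered in the same way.

#### 5.1.1 Sharpness

**Proposition 5.4.**

*(1) Theorem 5.1 fails if $\psi$ is replaced by any $\tilde\psi$ with $m\le\tilde\psi(m)=o(m\log m)$.*

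*(2) The maximum over smaller sample sizes is needed. For arbitrarily large $n$, some convex $F$ has $\mathsf E_n(F)\ge n^{-1/3}/16$, although $\mathsf R_m(F)\le m^{-1/2}$ for all $m\ge n^{2/3}$.*

*(3) Convexity is needed. For arbitrarily large $n$, some $F$ that is $1$-Lipschitz in total variation has $\mathsf E_n(F)\ge n^{-1/3}/16$, although $\mathsf R_m(F)\le m^{-1/2}$ for all $m\ge1$.*

The proof is in Appendix C. These examples also arise from uncertainty sets. Any $F$ with values in $[0,1]$ equals $\sigma(\cdot,\mathbf 1_{x_0})$ for $U(p)=\{q:q(x_0)\ge F(p)\}$, and this model is convex exactly when $F$ is.

### 5.2 Instantiation for Uncertainty Sets

A sample-efficient policy learner implies a sample-efficient estimator of the support function, with a saving of the full factor $SA$.

**Lemma 5.5.** *For every model $U$, every $h\in[0,1]^{\mathcal X}$ and all integers $m\ge1$ and $k\ge2^{13}\psi(m)$,*
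$$\mathsf R_k(\sigma(\cdot,h))\le32\,\mathsf L_m+2/m .$$

Combining this with the inverse theorem gives our main result.

**Theorem 5.6 (Optimality of Plug-In RHI).** *Let $U$ be any convex uncertainty model, and set*
$$\mathsf L_n^+=n^{-1/2}+\max_{m\le n}\sqrt{m/n}\;\mathsf L_m .$$
*Then $\mathsf E_n(U)\le C\log^3(en)\,\mathsf L_n^+$. On every $U$-MDP satisfying Assumption 3.1, Algorithm 1 with $\eta=\max\{\mathsf E_n(U),1/n\}$ uses $\mathcal O(n\log(enSA/\delta))$ samples per pair. With probability at least $1-\delta$, its output satisfies*
$$g^*-g^\pi(s)\le C\,\mathcal H\log^3(en)\,\mathsf L_n^+\qquad\text{for all }s.$$

**Corollary 5.7.** *Let $U$ be convex and fix $\nu\ge2$.*

*(1) Let $\Gamma\ge1$. Suppose that for every $\varepsilon\in(0,1]$, some learner solves the benchmark to accuracy $\varepsilon$ with at most $\Gamma SA\varepsilon^{-\nu}$ samples. Then Algorithm 1 finds an $\varepsilon$-optimal policy under Assumption 3.1, with probability at least $1-\delta$, using*
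$$\tilde{\mathcal O}\big(\Gamma SA(\mathcal H/\varepsilon)^\nu\big)\ \text{samples}.$$

*(2) The quantities*
$$\Gamma_{\rm opt}(n)=1+\max_{m\le n}m\,\mathsf L_m^\nu
\qquad\text{and}\qquad
\Gamma_{\rm plug}(n)=1+\max_{m\le n}m\,\mathsf E_m(U)^\nu$$
*agree up to a factor polylogarithmic in $nSA$. In both parts, the hidden constants depend only on $\nu$.*

The proofs are in Appendix D.

**Remark 5.8.** Since $\mathsf E_n(U)$ does not depend on the MDP, the guarantee also covers $\mathcal S=\mathcal X$. The benchmark then has twice as many states. If rewards may lie in $[0,\mathcal H]$, rescaling the benchmark shows that the dependence on $\mathcal H/\varepsilon$ is optimal in the same sense. For rewards in $[0,1]$, particular models allow a smaller power of $\mathcal H$.

## 6 Related Works and Comparison

### 6.1 Comparison with Prior Results

**Table 1.** Policy learning in robust average-reward MDPs, with logarithms omitted. Here $\rho$ is the radius, $p_\wedge$ is the least positive nominal probability, and $\mathcal H$ is each work's span parameter.

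| Work | Structure | Uncertainty set | Sample complexity |
|---|---|---|---|
| Chen et al. (2025) | Uniformly ergodic | KL, Cressie–Read | $SAt_{\rm mix}^2p_\wedge^{-1}\varepsilon^{-2}$ |
| Roch et al. (2026) | Irreducible | KL, $\chi^2$ | $SA\mathcal H^2\varepsilon^{-2-o(1)}$ |
| Yang et al. (2026) | Unichain | Total variation (TV) | $SA(\mathcal H+\rho\mathcal H^2)\varepsilon^{-2}$, minimax |
| Lu et al. (2026) | Weakly communicating | KL, Cressie–Read, TV, Wasserstein | $SA\mathcal H^2p_\wedge^{-2}\varepsilon^{-2}$ |
| This paper | Solvable Bellman equation | Every convex model | $\Gamma SA(\mathcal H/\varepsilon)^\nu$ for every attainable $(\Gamma,\nu)$ |

The closest optimality result is that of Yang et al. (2026), who determine the minimax complexity for TV sets. For that model their dependence on the span is sharper than ours. Shi et al. (2023) prove upper and lower bounds for discounted TV and $\chi^2$ problems. These arguments use the specific form of the uncertainty set, whereas Theorem 5.6 uses only convexity.

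Theorem 4.1 combines known tools: anchoring (Lee et al., 2025; Roch et al., 2026), a discount tied to the sample size (Chen et al., 2025; Lu et al., 2026), and leave-one-out decoupling (Agarwal et al., 2020). The main new content is the converse in Section 5.

### 6.2 Other Related Work

The enlargement from $n$ to $n\log n$ samples is known for entropy, the $L_1$ distance and related additive functionals (Valiant & Valiant, 2011; Jiao et al., 2015; 2018; Wu & Yang, 2016). Near-optimality of plug-in rates is known for Wasserstein distances (Niles-Weed & Rigollet, 2022) and certain integral probability metrics (Liang, 2019). P. Valiant (2011) gave a canonical tester for symmetric properties under a continuity condition. Theorem 5.1 needs neither additivity nor symmetry, and it preserves the dependence on accuracy.

Our proof uses moment-matched priors, a method that goes back to Lepski et al. (1999), together with the Poissonization used in the works above. Treating an empirical distribution as a possible population appears in Shalev-Shwartz et al. (2010), with a birthday-type loss in sample size. The form of Theorem 5.1 is modeled on the inverse theorems of approximation theory (DeVore & Lorentz, 1993). The weights are classical Richardson weights, as in Roch et al. (2026), with different nodes.

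## 7 Conclusion

For every convex uncertainty model, uncorrected plug-in estimates attain every worst-case polynomial learning rate that any algorithm attains, up to logarithms. Finding the optimal rate for a new uncertainty set therefore reduces to analyzing one empirical worst-case expectation.

**Limitations and Future Works.** Algorithm 1 stores its samples, so bias reduction may remain valuable under memory constraints. Our optimality is worst-case over nominal laws, and the benchmark includes exact pairs. It concerns bounds that hold across accuracies, since Proposition 5.4(2) shows that larger gains are possible at a single sample size. We do not determine the best power of $\mathcal H$ for each model or the best logarithmic factor at $\alpha=1/2$. The $s$-rectangular case is also left open.

## A Analysis of Plug-In RHI

### A.1 Proof of Lemma 3.2

Under any kernel in $\mathcal P$, the hypothesis of the second claim gives $\mathbb E\,r(s_t,a_t)\ge c+\mathbb E[V(s_t)-V(s_{t+1})]$. Summing over $t$ proves $g^\pi\ge c$. In particular, a greedy policy for $h^*$ has gain at least $g^*$.

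Conversely, choose a kernel that attains every $\sigma_{s,a}(h^*)$. Under this kernel, every policy satisfies $\mathbb E\,r(s_t,a_t)\le g^*+\mathbb E[h^*(s_t)-h^*(s_{t+1})]$. Its gain is therefore at most $g^*$. ∎

### A.2 Proof of Theorem 4.1

The maps $\sigma_{s,a}$, $\hat\sigma_{s,a}$ and $\hat{\mathcal T}$ are monotone and commute with constant shifts. Hence they are nonexpansive in $\|\cdot\|_\infty$. The iteration is thus a contraction, and its fixed point satisfies
$$\hat{\mathcal T}\hat V-\hat V=\eta\hat V,\qquad0\le\hat V\le1/\eta .$$
Since $\log(1+\eta)\ge\eta/2$, the last iterate obeys $\|V-\hat V\|_\infty\le\eta$.

**Concentration.** Let $W$ be independent of the samples at $(s,a)$. Given $W$, each batch estimates $\sigma_{s,a}(W)$ with expected error at most $\eta\,\mathsf{sp}(W)$. By Markov's and Hoeffding's inequalities,
$$|\hat\sigma_{s,a}(W)-\sigma_{s,a}(W)|\le4\eta\,\mathsf{sp}(W)\tag{1}$$
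with probability at least $1-e^{-J/8}$.

For a state $s$ and $u\in\mathbb R$, let $W^{s,u}$ be the unique solution of
$$W(s)=u,\qquad W(s')=\hat{\mathcal T}W(s')/(1+\eta)\quad(s'\ne s).$$
It does not depend on the samples at $s$. Contraction gives $\|W^{s,u}-W^{s,u'}\|_\infty\le|u-u'|$, and uniqueness gives $\hat V=W^{s,\hat V(s)}$.

At every pair $(s,a)$, apply (1) to $h^*$ and to all $W^{s,u}$ with $u\in\eta\mathbb Z\cap[0,1/\eta]$. There are at most $3SA/\eta^2$ events, so all hold with probability at least $1-\delta$. We work on this event.

**Span of the fixed point.** Let $s^+$ maximize $\hat V-h^*$. Monotonicity gives
$$\eta\hat V(s^+)=(\hat{\mathcal T}\hat V-\hat V)(s^+)\le(\hat{\mathcal T}h^*-h^*)(s^+)\le g^*+4\eta\mathcal H .$$
Also $\hat V(s)\le\hat V(s^+)+\mathcal H$ for every $s$. The same argument at a minimizer of $\hat V-h^*$ gives the matching lower bound. Therefore
$$\|\hat V-g^*/\eta\|_\infty\le5\mathcal H.\tag{2}$$

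**Performance.** Fix $s$, and take a grid point $u$ within $\eta$ of $\hat V(s)$. Then $\|V-W^{s,u}\|_\infty\le2\eta$ and $\mathsf{sp}(W^{s,u})\le12\mathcal H$. By (1),
$$|\hat\sigma_{s,a}(V)-\sigma_{s,a}(V)|\le48\eta\mathcal H+4\eta\quad\text{for all }a.$$
Using greediness, $\|V-\hat V\|_\infty\le\eta$ and (2), we get
$$r(s,\pi(s))+\sigma_{s,\pi(s)}(V)-V(s)\ge\eta\hat V(s)-48\eta\mathcal H-6\eta\ge g^*-60\eta\mathcal H .$$
Lemma 3.2 completes the proof. ∎

## B Proof of Theorem 5.1

Fix $F$, $n$ and $\alpha$, and omit $F$ from the notation. Put
$$\tau=1-2\alpha,\qquad\kappa=\max_{\psi(m)\le n}\psi(m)^\alpha\mathsf R_m .$$
We must show that $\mathsf E_n\le C\tau^{-2}\kappa n^{-\alpha}$.

The sequence $\mathsf R_k$ is nonincreasing. Since $\psi(m+1)\le4\psi(m)$, the largest $m$ with $\psi(m)\le n$ has $\psi(m)>n/4$. Hence
$$\mathsf R_k\le\kappa\psi(k)^{-\alpha}+2\kappa n^{-\alpha}\qquad\text{for all }k\ge1.\tag{3}$$

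We also use Le Cam's two-point inequality, which follows by integrating $|T-F(p)|+|T-F(q)|\ge|F(p)-F(q)|$ against $\min\{p^{\otimes k},q^{\otimes k}\}$:
$$|F(p)-F(q)|\,\big(1-\mathrm{TV}(p^{\otimes k},q^{\otimes k})\big)\le2\mathsf R_k .\tag{4}$$
Compare each of $p,q$ with $(p+q)/2$, taking $k=1$. This shows that the range of $F$ has length at most $8\mathsf R_1\le8\kappa$. After adding a constant, we may assume $0\le F\le8\kappa$.

### B.1 Reduction to the Bias

Fix $p$ and let $b_k=\mathbb EF(\hat p_k)-F(p)$. Convexity gives $b_k\ge0$. It also gives $b_{k+1}\le b_k$, because $\hat p_{k+1}$ is the average of its leave-one-out versions.

**Lemma B.1.** $\mathbb E|F(\hat p_n)-F(p)|\le b_n+6\mathsf R_n$.

*Proof.* Restrict to the support of $p$. Then $p$ is a relative interior point, so $F$ has a subgradient $f$ there. Put $Z=\langle f,\hat p_n-p\rangle$. Since $F(\hat p_n)-F(p)\ge Z$ and $\mathbb EZ=0$,
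$$\mathbb E|F(\hat p_n)-F(p)|\le b_n+2\,\mathbb EZ_+ .$$
Let $\zeta=\mathbf 1\{Z>0\}-\mathbb P(Z>0)$ and $q=\mathbb E[(1+\zeta)\hat p_n]$. Then $q$ is a probability vector, $q-p=\mathbb E[\zeta(\hat p_n-p)]$, and
$$\mathbb EZ_+=\langle f,q-p\rangle\le F(q)-F(p).$$
By Cauchy–Schwarz and $\mathbb E\zeta^2\le1/4$,
$$\chi^2(q\|p)=\mathbb E\big[\zeta\,\langle q/p-1,\hat p_n-p\rangle\big]\le\tfrac12\sqrt{\chi^2(q\|p)/n}.$$
Thus $\chi^2(q\|p)\le1/(4n)$, and $\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le\frac12\sqrt{e^{1/4}-1}<\frac13$. Now (4) gives $F(q)-F(p)\le3\mathsf R_n$. ∎

Extend $F$ to nonnegative vectors by $\bar F(\mu)=|\mu|F(\mu/|\mu|)$ and $\bar F(0)=0$, where $|\mu|$ is the total mass. This extension is convex and positively homogeneous, hence subadditive.

Write $\mathrm{Poi}(\mu)$ for a vector of independent Poisson variables with mean $\mu$. For real $N>0$, define
$$\beta(N)=\mathbb E\bar F\big(\mathrm{Poi}(Np)/N\big)-F(p).$$
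If $G\sim\mathrm{Poi}(N)$, then $\beta(N)=\mathbb E[Gb_G]/N=\mathbb Eb_{G+1}$. By monotonicity of $b_k$ and Markov's inequality,
$$0\le\beta(N)\le8\kappa,\qquad b_n\le2\beta(n/2).\tag{5}$$

### B.2 The $K$-Order Weights

Let $\lambda=1024/\tau^2$ and let $K\ge1$ be an integer. Take the nodes
$$z_0=0,\quad z_1=1,\quad z_2=2,\quad z_3=\lambda,\quad z_{3+j}=2\lambda j^2\quad(1\le j\le K).$$
Set $w_0=-1$, and for $\ell\ge1$ set
$$w_\ell=\prod_{i\ge1,\ i\ne\ell}\frac{z_i}{z_i-z_\ell}.$$
Lagrange interpolation at $0$ gives $\sum_{\ell\ge0}w_\ell z_\ell^k=0$ for $0\le k\le K$, with the convention $0^0=1$. Note that $w_1\ge2$ and $w_2<0$.

Let $I_+$ and $I_-$ index the positive and negative weights. Put $\omega=\sum_{\ell\in I_+}w_\ell\ge2$ and $v_\ell=|w_\ell|/\omega$. Then
$$\sum_{\ell\in I_+}v_\ell=\sum_{\ell\in I_-}v_\ell=1,\qquad
\sum_{\ell\in I_+}v_\ell z_\ell^k=\sum_{\ell\in I_-}v_\ell z_\ell^k\quad(k\le K).\tag{6}$$

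**Lemma B.2.** *We have $\sum_{\ell\in I_+}v_\ell z_\ell\le2$ and*
$$\sum_{\ell\in I_-\setminus\{0\}}v_\ell^{1-\alpha}z_\ell^\alpha\le1-\tau/4 .$$

*Proof.* For $\ell\ge3$, the nodes $1$ and $2$ contribute the factor $2/((z_\ell-1)(z_\ell-2))\le2.5/z_\ell^2$ to $|w_\ell|$. We also have
$$\prod_{j\ge1}\Big(1-\frac1{2j^2}\Big)\ge\frac12\Big(1-\sum_{j\ge2}\frac1{2j^2}\Big)\ge\frac13$$
and
$$\prod_{1\le i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\le2 .$$
The node $\lambda$ contributes $1/(2j^2-1)\le j^{-2}$ to $|w_{3+j}|$. Therefore $|w_3|\le7.5/\lambda^2$ and $|w_{3+j}|\le5/(j^2z_{3+j}^2)$. Since $\omega\ge2$,
$$t:=\sum_{\ell\ge3}\sqrt{v_\ell z_\ell}\le\frac{\sqrt{3.75}+\sqrt{1.25}\sum_jj^{-2}}{\sqrt\lambda}\le\frac4{\sqrt\lambda}=\frac\tau8 .$$
By (6) with $k=1$,
$$2v_2\le\sum_{\ell\in I_+}v_\ell z_\ell\le1+t^2 .$$
This proves the first claim. For the second, $v_\ell\le1\le z_\ell$ implies $v_\ell^{1-\alpha}z_\ell^\alpha\le\sqrt{v_\ell z_\ell}$ for $\ell\ge3$. So the sum is at most
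$$2^{-\tau}(1+t^2)+t\le1-\tau/2+2t\le1-\tau/4 .\qquad∎$$

### B.3 Two Priors

For $N>0$, define independent random measures
$$P_0=v_0p,\qquad P_\ell=\frac{z_\ell}N\,\mathrm{Poi}\Big(\frac{v_\ell N}{z_\ell}\,p\Big)\quad(\ell\ge1).$$
Let $P^\pm=\sum_{\ell\in I_\pm}P_\ell$. Both have mean $p$.

**Lemma B.3.**
$$\mathbb E\bar F(P^+)\ge F(p)+\beta(N),\qquad
\mathbb E\bar F(P^-)\le F(p)+\sum_{\ell\in I_-\setminus\{0\}}v_\ell\,\beta(v_\ell N/z_\ell).$$

*Proof.* The second inequality follows from subadditivity and homogeneity of $\bar F$.

For the first, every $\ell\in I_+$ has $z_\ell\ge1$. We can therefore generate $P_\ell$ from $Q_\ell=\mathrm{Poi}(v_\ell Np)/N$ by keeping each point with probability $1/z_\ell$ and multiplying its mass by $z_\ell$. Then $\mathbb E[P^+\mid(Q_\ell)]=\sum_{\ell\in I_+}Q_\ell$, which has the law of $\mathrm{Poi}(Np)/N$. Apply Jensen's inequality. ∎

**Lemma B.4.** *Let $M=N/(24\lambda K)$. Given $P^\pm$, draw $Y^\pm\sim\mathrm{Poi}(MP^\pm)$. The laws of $Y^+$ and $Y^-$ are within $2M2^{-K}$ in total variation.*

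*Proof.* Put $y_\ell=Mz_\ell/N\le K/12$. Each Poisson point of $P_\ell$ produces $\mathrm{Poi}(y_\ell)$ observations at its location. Group the points by the number $j$ of observations they produce. By Poisson thinning, $Y^\pm$ has the law of $\sum_{j\ge1}j\,\mathrm{Poi}(\mu_j^\pm p)$ with independent summands, where
$$\mu_j^\pm=\frac Mj\sum_{\ell\in I_\pm}v_\ell\,e^{-y_\ell}\frac{y_\ell^{\,j-1}}{(j-1)!}.$$
This formula includes $P_0$, which contributes $Mv_0$ at $j=1$.

Coupling the summands bounds the total variation distance by $\sum_j|\mu_j^+-\mu_j^-|$. Expand the exponentials. By (6), all terms of degree at most $K$ in $y_\ell$ cancel. Hence
$$\sum_j|\mu_j^+-\mu_j^-|\le2M\sum_{\substack{i,k\ge0\\ i+k>K}}\frac{(K/12)^{i+k}}{i!\,k!}=2M\sum_{d>K}\frac{(K/6)^d}{d!}\le2M2^{-K},$$
where we used $d!\ge(d/e)^d$ and $e/6<1/2$. ∎

**Lemma B.5.** *If $(24\lambda)^2\le N\le n$ and $K=\lceil2\log_2N\rceil$, then*
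$$\mathbb E\bar F(P^+)-\mathbb E\bar F(P^-)\le C\tau^{-1}\kappa N^{-\alpha}.$$

*Proof.* Here $N\ge6\cdot10^8$, so $K\le3\log N\le N^{1/4}$. Thus $M\ge\sqrt N/K\ge N^{1/4}$ and $\log(eM)\ge K/12$. It follows that
$$\psi(M)\ge N/(288\lambda).\tag{7}$$

Let $T_k$ be a minimax estimator for $k$ samples with values in $[0,8\kappa]$. One exists by clipping and compactness. For a count vector $Y\neq0$, let $\Phi(Y)$ be $|Y|/M$ times the average of $T_{|Y|}$ over all orderings of the observations. Set $\Phi(0)=0$.

Given $P^\pm$ and $|Y^\pm|$, the randomly ordered observations are i.i.d. from $P^\pm/|P^\pm|$. Also $\mathbb E[\,|Y^\pm|\mid P^\pm]=M|P^\pm|$. Therefore
$$|\mathbb E\Phi(Y^\pm)-\mathbb E\bar F(P^\pm)|\le\mathbb E\Big[\frac{|Y^\pm|}M\,\mathsf R_{|Y^\pm|}\Big].$$
On $[1,\infty)$, the function $k\psi(k)^{-\alpha}$ increases and $\psi(k)^{-\alpha}$ decreases. Hence $k\psi(k)^{-\alpha}\le(k+M)\psi(M)^{-\alpha}$. Using (3), (7) and $\mathbb E|Y^\pm|=M$, we obtain
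$$|\mathbb E\Phi(Y^\pm)-\mathbb E\bar F(P^\pm)|\le2\kappa\psi(M)^{-\alpha}+2\kappa n^{-\alpha}\le C\tau^{-1}\kappa N^{-\alpha}.\tag{8}$$

Next, Lemma B.2 gives
$$\mathbb E\big(|Y^+|/M\big)^2=1+\frac1M+\frac1N\sum_{\ell\in I_+}v_\ell z_\ell\le3 .$$
Couple $Y^+$ and $Y^-$ optimally. Since $0\le\Phi(Y)\le8\kappa|Y|/M$, Cauchy–Schwarz and Lemma B.4 give
$$\mathbb E\Phi(Y^+)-\mathbb E\Phi(Y^-)\le\mathbb E\big[\Phi(Y^+)\mathbf 1\{Y^+\ne Y^-\}\big]\le8\kappa\sqrt{6M2^{-K}}\le8\kappa N^{-1/2}.$$
Combining this with (8) proves the lemma. ∎

### B.4 Solving the Recursion

Let $\Lambda=\sup_{0<N\le n}N^\alpha\beta(N)$, which is finite by (5). If $N<(24\lambda)^2$, then $N^\alpha\beta(N)\le192\lambda\kappa$. If $(24\lambda)^2\le N\le n$, Lemmas B.3, B.5 and B.2 give
$$N^\alpha\beta(N)\le C\tau^{-1}\kappa+\Lambda\sum_{\ell\in I_-\setminus\{0\}}v_\ell^{1-\alpha}z_\ell^\alpha\le C\tau^{-1}\kappa+(1-\tau/4)\Lambda .$$
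Taking the supremum over both ranges yields $\Lambda\le C\tau^{-2}\kappa$. By (3), (5) and Lemma B.1,
$$\mathbb E|F(\hat p_n)-F(p)|\le C\tau^{-2}\kappa n^{-\alpha}.$$
Since $p$ was arbitrary, Theorem 5.1 follows. ∎

### B.5 Proof of Corollary 5.2

For (1), choose $\tau=1/\log(e^2n)$. Whenever $\psi(m)\le n$,
$$(\psi(m)/n)^\alpha\le n^{\tau/2}\sqrt{\psi(m)/n}\le\sqrt{e\log(en)}\,\sqrt{m/n}.$$
Substitute this into Theorem 5.1.

For (2), we may assume $\mathsf E_n>0$. Apply the theorem with $\alpha'=(\alpha+1/2)/2$, and let $m$ attain the maximum. Then
$$\mathsf E_n\le C_\alpha(\psi(m)/n)^{\alpha'}\mathsf R_m\le C_\alpha\mathsf R_m ,$$
where $C_\alpha$ depends only on $\alpha$. Substituting $\mathsf R_m\le\mathsf E_m\le c(n/m)^\alpha\mathsf E_n$ into the first inequality gives $(n/m)^{\alpha'-\alpha}\le cC_\alpha\log^{\alpha'}(en)$. This is the required lower bound on $m$. ∎

## C Proof of Proposition 5.4

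**Proof of (1).** Let $u$ be uniform on $d$ points, and let $F(p)=\|p-u\|_1$. Theorem 2 of Jiao et al. (2018) gives
$$\mathsf R_m(F)\le C\sqrt{d/(m\log m)}\qquad\text{for }\sqrt d\le m\le d .$$
Their result is stated for Poisson sampling. It transfers because $m$ samples simulate a $\mathrm{Poi}(m/2)$ sample except with exponentially small probability.

Take $n=\lfloor d/2\rfloor$. Then $F(\hat p_n)\ge1$ and $F(u)=0$, so $\mathsf E_n(F)\ge1$.

Now consider the terms $(\tilde\psi(m)/n)^\alpha\mathsf R_m$ as $d\to\infty$. For $m<\sqrt d$ they tend to zero uniformly, since $\mathsf R_m\le2$. For $\sqrt d\le m\le n$,
$$\mathsf R_m\le C\min\{1,\sqrt{n/\psi(m)}\}\le C(n/\psi(m))^\alpha .$$
These terms are therefore at most $C(\tilde\psi(m)/\psi(m))^\alpha$, which also tends to zero uniformly. So the modified inequality fails for large $d$.

**Proof of (2) and (3).** Let $k\ge4$ be a perfect square, $n=k^{3/2}$ and $|\mathcal X|=8n$. Let $D(p)$ be the expected fraction of $k$ independent draws from $p$ that repeat an earlier draw:
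$$D(p)=1-\frac1k\sum_x\big(1-(1-p(x))^k\big).$$
This function is convex. Changing one draw changes the fraction by at most $1/k$. By coupling, $D$ is $1$-Lipschitz in total variation. By the Efron–Stein inequality, the observed fraction has variance at most $1/(2k)$. Averaging over $\lfloor m/k\rfloor$ blocks gives $\mathsf R_m(D)\le m^{-1/2}$ for $m\ge k=n^{2/3}$.

Every atom of $\hat p_n$ has mass at least $1/n$. So for uniform $p$,
$$D(\hat p_n)\ge\frac1k\sum_{j<k}\big(1-(1-1/n)^j\big)\ge\frac k{8n},\qquad D(p)\le\frac k{16n}.$$
Since $k/n=n^{-1/3}$, this proves (2).

For (3), take $F=\min\{D,k^{-1/2}\}$. The two displayed bounds also hold for $F$. For $m\ge k$, truncate the estimator above. For $m<k$, the estimator $0$ has error at most $k^{-1/2}\le m^{-1/2}$. ∎

## D Optimality for Robust MDPs

### D.1 Proof of Lemma 5.5

Write $F=\sigma(\cdot,h)$ and $\gamma=32\mathsf L_m+1/m$.

**The instances.** Let $\mathcal D=\mathcal S\setminus\mathcal X$ and $d=|\mathcal D|\ge S/2$. At each $i\in\mathcal D$, every action is uncertain and has reward $0$. At each $x\in\mathcal X$, every action is exact, has reward $h(x)$, and moves to a uniform state of $\mathcal D$. From every initial state,
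$$g^\pi=\frac1{2d}\sum_{i\in\mathcal D}\sum_a\pi(a|i)F(p_{i,a}),\qquad g^*=\frac1{2d}\sum_{i\in\mathcal D}\max_aF(p_{i,a}).$$
The Bellman equation is solved by $h^*(x)=h(x)$ and $h^*(i)=\max_aF(p_{i,a})-g^*$. These values lie in $[-1/2,1]$, so every such MDP belongs to the benchmark.

**Separated values are distinguishable.** Fix $v$, and suppose that $\mathcal F_0=\{p:F(p)\le v\}$ and $\mathcal F_1=\{p:F(p)\ge v+\gamma\}$ are nonempty. Let $\Pi_0,\Pi_1$ be finitely supported priors on these sets, and put $k_0=32m$. We claim that
$$\mathrm{TV}\big(\mathbb E_{\Pi_0}p^{\otimes k_0},\ \mathbb E_{\Pi_1}p^{\otimes k_0}\big)>1/8.\tag{9}$$

Suppose not. Independently for each $i\in\mathcal D$, let $\xi_i=\bot$ with probability $1/2$, and otherwise let $\xi_i$ be a uniform action. Draw the laws $p_{i,a}$ independently, from $\Pi_1$ if $a=\xi_i$ and from $\Pi_0$ otherwise. Run any learner with budget $mSA$. Let $\pi$ be its output and $N_{i,a}$ its number of samples at $(i,a)$.

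The experiments conditioned on $\xi_i=a$ and on $\xi_i=\bot$ differ only in the sample stream at $(i,a)$. Couple the first $k_0$ entries of that stream optimally, and make all other randomness identical. The two runs agree unless the coupling fails or more than $k_0$ entries are requested. Hence
$$\mathbb E[\pi(a|i)\mid\xi_i=a]\le\mathbb E[\pi(a|i)\mid\xi_i=\bot]+\mathbb P(N_{i,a}>k_0\mid\xi_i=\bot)+\tfrac18 .$$
Average over $(i,a)$. The first term averages to $1/A\le1/2$. The second is at most $2\mathbb EN_{i,a}/k_0$, whose average is at most $2mSA/(dAk_0)\le1/8$. So the left side averages to at most $3/4$.

It follows that
$$Z=\frac1d\sum_{i:\ \xi_i\ne\bot}\big(1-\pi(\xi_i|i)\big)\in[0,1]$$
has mean at least $1/8$, and thus $\mathbb P(Z\ge1/16)\ge1/16$. Moreover, $g^*-g^\pi\ge\gamma Z/2$. Every learner therefore loses at least $\gamma/32>\mathsf L_m$ with probability greater than $0.05$ on some instance. This contradicts the definition of $\mathsf L_m$ and proves (9).

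**From tests to an estimator.** Apply the minimax theorem to the tests $\phi\in[0,1]^{\mathcal X^{k_0}}$ and the closed convex hull of $\{p_1^{\otimes k_0}-p_0^{\otimes k_0}:p_0\in\mathcal F_0,\ p_1\in\mathcal F_1\}$. By (9), a single $\phi$ satisfies $\mathbb E_{p_1}\phi-\mathbb E_{p_0}\phi\ge1/8$ for all such $p_0,p_1$.

Average $\phi$ over $\lceil128\log(2m^2)\rceil$ independent blocks, and threshold the average in the middle of this gap. By Hoeffding's inequality, this distinguishes $\mathcal F_0$ from $\mathcal F_1$ with error at most $1/(2m^2)$. It uses at most $2^{13}\psi(m)$ samples. If either set is empty, a constant test suffices.

Run these tests on the same data for all $v\in\gamma\mathbb Z\cap[0,1]$. There are at most $2m$ of them, so none errs with probability at least $1-1/m$. On that event, the number of tests choosing $\mathcal F_1$ lies between $\lfloor F(p)/\gamma\rfloor$ and $\lceil F(p)/\gamma\rceil$. Multiply this number by $\gamma$ and clip to $[0,1]$. The expected error is at most $\gamma+1/m$. ∎

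### D.2 Proof of Theorem 5.6

Fix $h\in[0,1]^{\mathcal X}$, let $F=\sigma(\cdot,h)$, and let $k\le n$. If $k<2^{13}$, then $\sqrt{k/n}\,\mathsf R_k(F)\le Cn^{-1/2}$. Otherwise, let $m$ be the largest integer with $2^{13}\psi(m)\le k$. Then $k\le2^{15}m\log(en)$, and Lemma 5.5 gives
$$\sqrt{k/n}\;\mathsf R_k(F)\le C\sqrt{\log(en)}\,\sqrt{m/n}\,(\mathsf L_m+1/m)\le C\sqrt{\log(en)}\;\mathsf L_n^+ .$$
Since $F$ is convex, Corollary 5.2(1) yields $\mathsf E_n(F)\le C\log^3(en)\,\mathsf L_n^+$. Take the supremum over $h$ and apply Theorem 4.1. ∎

### D.3 Proof of Corollary 5.7

Suppose $\mathsf L_m\le(\Gamma/m)^{1/\nu}$ for all $m\le n$, with $\Gamma\ge1$. Since $\nu\ge2$, we have $\mathsf L_k^+\le2(\Gamma/k)^{1/\nu}$ for every $k\le n$. Theorem 5.6 then gives
$$\mathsf E_k(U)\le C\log^3(ek)\,(\Gamma/k)^{1/\nu}\qquad(k\le n).\tag{10}$$

The hypothesis of (1), together with $\mathsf L_m\le1$, gives this bound on $\mathsf L_m$ for all $m$. By (10) and Theorem 4.1, a batch size of $\tilde{\mathcal O}(\Gamma(\mathcal H/\varepsilon)^\nu)$ suffices.

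For (2), apply (10) with $\Gamma=\Gamma_{\rm opt}(n)$. This gives $\Gamma_{\rm plug}(n)\le(C\log^3(en))^\nu\,\Gamma_{\rm opt}(n)$.

For the reverse inequality, let $J_0$ be the least odd integer with $J_0\ge8\log(60SAn^2)$, and fix $m\le n$. If $m<J_0$, then $m\mathsf L_m^\nu\le J_0$. Otherwise, run Algorithm 1 with batch size $k=\lfloor m/J_0\rfloor$, $\eta=\max\{\mathsf E_k(U),1/n\}$ and $\delta=0.05$. It uses at most $mSA$ samples, so Theorem 4.1 gives $\mathsf L_m\le120\eta$. Since $m\le2J_0k$,
$$m\,\mathsf L_m^\nu\le120^\nu\big(2J_0\,k\,\mathsf E_k(U)^\nu+1\big).$$
Hence $\Gamma_{\rm opt}(n)\le C^\nu J_0\,\Gamma_{\rm plug}(n)$. ∎
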